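# Secure Index Coding on Bipartite Graphs: The Symmetric Capacity Is Explicit at Degree Two and Undecidable at Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider index coding with one eavesdropper, who knows some messages and must learn nothing about any other single message. Liu, Vellambi, Kim and Sadeghi gave a polymatroidal outer bound and a composite coding inner bound that agree for up to four messages. We ask how far these bounds reach when the messages have equal lengths and the side information graph is undirected and bipartite. Without security, a maximum matching solves this case. With security, we give a formula for the capacity when every component is a tree or an even cycle, and show that keyless linear codes meet the outer bound. We then embed every index coding problem in a secure problem on a bipartite graph of maximum degree three and arbitrarily large girth. The embedding shifts the optimal broadcast rate, the optimal linear rate and the polymatroidal bound by the same integer. On such graphs, therefore, both bounds can be loose, linear codes can be suboptimal, and it is undecidable whether a given symmetric rate lies in the capacity region. On bipartite graphs of unrestricted degree, it is undecidable whether security costs any symmetric rate at all.

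## I. Introduction

In index coding, a server broadcasts to receivers that each want one message and know some of the others [1]. The problem is hard in general, but it is elementary when the side information is described by an undirected bipartite graph $G$ on $n$ vertices. The server sends one sum for each edge of a maximum matching and sends the unmatched messages uncoded. By König's theorem and the independent set bound [2], these $n-\nu(G)$ transmissions are optimal, where $\nu(G)$ is the matching number. Any difficulty that appears on these graphs once an eavesdropper is added is thus due to security.

Secure index coding was introduced in [3], developed in [4], and related to secure network coding in [5]. The work closest to ours is [6]. It treats one eavesdropper and individually protected messages, and its polymatroidal and composite coding bounds match on all securely feasible problems with at most four messages. Bounds for security against the receivers followed in [7], [8]. For ordinary index coding, the polymatroidal bound and linear codes are known to fall short [9], [10]. Recognizing almost entropic matroids is undecidable [11], and threshold questions for ordinary index coding are studied in [12]. The hard instances in [9], [10], [12] can be turned into secure problems, but they are already hard without security. To our knowledge, no such limitation was known on bipartite graphs.

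In this paper, we find the maximum degree at which the outer bound of [6] stops determining the symmetric capacity of bipartite graphs. Section II gives the model. Section III solves trees and even cycles, and hence maximum degree two. Section IV shows that maximum degree three contains all of index coding. Section V draws the consequences for the two bounds and for decidability.

We borrow several ideas. Describing a code by one of its fibers is due to [13], [14]. Enforcing a functional dependence through a masked auxiliary message is a device from network coding [15], [16]. Our removal of decoding defects is close to the argument of [17]. The new point is that one eavesdropper makes such a device work with symmetric side information, at an exactly computable cost.

## II. System Model

Let $G$ be an undirected bipartite graph on $[n]$. The server holds independent uniform messages $X_i\in\{0,1\}^{t_i}$ and broadcasts an $r$-bit word $Y$. Receiver $i$ wants $X_i$ and knows the messages at its neighbors $N(i)$. The eavesdropper knows $X_E$, and the messages in $S=[n]\setminus E$ are to be protected individually. Every pair $(G,E)$ in this paper is *securely feasible*: each vertex of $S$ has a neighbor in $S$.

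Rates are $R_i=t_i/r$, as in [7]. An inequality is written in [6], but the outer bound there forces relations such as $R_2=R_3$ and so presupposes equality.

The *secure broadcast rate* $\beta^{s}(G,E)$ is the infimum of $\lim r/t$ over sequences of codes with $t\to\infty$, $t_i/t\to1$, vanishing error probability, and
$$I(X_k;Y\mid X_E)=o(t),\qquad k\in S.$$
The server and receivers may share an independent key $M$ of $o(t)$ bits. The symmetric capacity is $1/\beta^s$. For a finite field $\mathbb F$, we define $\beta^s_{\mathbb F}$ in the same way using $\mathbb F$-linear encoders, with lengths counted in symbols.

These requirements are deliberately weak. The codes constructed for Theorems 1–3 have equal message lengths, no key, zero error and zero leakage. The theorems therefore hold under all intermediate requirements, including those of [6].

**The outer bound.** A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. Write $h(J\mid K)=h(J\cup K)-h(K)$, and say that $K$ *determines* $J$ if this is zero. Call $h$ *admissible* if
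$$h(i)\le1,\quad h(i\mid N(i))=0\quad(i\in[n]),\qquad h(k\mid E)=1\quad(k\in S). \tag{1}$$
Let $b^s(G,E)=n-\max h([n])$, the maximum being over admissible $h$.

This is the outer bound of [6, Theorem 1] at a symmetric rate $R$. With $B_i=[n]\setminus(N(i)\cup\{i\})$, that bound asks for a polymatroid $g$ such that $g([n])\le1$, $g(i)=g(i\mid B_i)=R$, and $g(S\setminus k)=g(S)$ for $k\in S$. The substitutions
$$h(J)=|J|+\frac{g(J^c)-g([n])}{R},\qquad g(J)=R\big(|J|+h(J^c)-h([n])\big)$$
exchange these conditions with (1) and $h([n])\ge n-1/R$. A vertex cover determines every vertex, so $b^s\ge n-\nu(G)$.

**Ordinary problems.** An ordinary index coding problem $\Pi$ has a message set $V$ and receivers $(O\mid I)$, each wanting $O$ and knowing $I$. A message may be wanted by any number of receivers. We also call the messages *variables* and the receivers *constraints*.

A *solution* is a set $C\subseteq(\{0,1\}^t)^V$ on which $z_O$ is a function of $z_I$ for every constraint. We use three measures of its best possible size:

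- $\sigma(\Pi)$ is the supremum of $(\log|C|)/t$ over solutions.
- $\sigma_{\mathbb F}(\Pi)$ is the supremum of $(\dim C)/t$ over solutions that are subspaces of $(\mathbb F^t)^V$.
- $\sigma_p(\Pi)$ is the maximum of $h(V)$ over *polymatroid solutions*, meaning polymatroids with all $h(v)\le1$ and all $h(O\mid I)=0$.

The polymatroidal bound is $b(\Pi)=|V|-\sigma_p(\Pi)$. The zero-error broadcast rates, general and linear, are $\beta(\Pi)$ and $\beta_{\mathbb F}(\Pi)$.

A solution is *shift-invariant* if it is preserved by adding any one word to all coordinates. A solution of the constraints $(i\mid N(i))$ is *secure* if it is preserved by adding any one word to all coordinates in $S$.

**Lemma 1.**

(a) $\beta(\Pi)=|V|-\sigma(\Pi)$ and $\beta_{\mathbb F}(\Pi)=|V|-\sigma_{\mathbb F}(\Pi)$.

(b) A secure solution $C$ yields keyless codes with zero error and zero leakage whose broadcast rates tend to $n-(\log|C|)/t$. A secure subspace yields such a linear code of rate $n-(\dim C)/t$.

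(c) For a sequence of codes as in the definition of $\beta^s$, every limit point $h$ of $J\mapsto H(X_J\mid Y,M)/t$ is admissible and has $h([n])\ge n-\lim r/t$. In particular, $b^s\le\beta^s$ and $b^s\le\beta^s_{\mathbb F}$.

The proof is in Appendix A.

## III. Polymatroidal Outer Bound on Trees and Cycles

We attach a number $\gamma$ to each component of $G$ that is a cycle. Set $\gamma=0$ unless the cycle alternates between single vertices of $E$ and paths of $S$ with two or three vertices, called *2-paths* and *3-paths*. For such an alternating cycle:

- If there is no 2-path, set $\gamma=1$.
- Otherwise set $\gamma=\ell/(\ell+1)$, where $\ell$ is the least number of 3-paths between cyclically consecutive 2-paths. A sole 2-path is consecutive to itself.

**Theorem 1 (Trees and Cycles).** Suppose that every component of $G$ is a tree or an even cycle. Then for every securely feasible $E$ and every finite field $\mathbb F$,
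$$\beta^s=\beta^s_{\mathbb F}=b^s=n-\nu(G[S])-\nu(G[E])-\sum_{\text{cycles}}\gamma .$$

The proof is in Appendix B.

**Example 1.** Let $G[S]$ be a star with $m$ leaves, and attach one vertex of $E$ to each leaf. The ordinary broadcast rate is $m+1$, while $\beta^s=2m$. ∎

**Example 2.** On the 14-cycle with pattern $SS\,E\,SSS\,E\,SS\,E\,SSS\,E$, we have $\ell=1$ and $\beta^s=19/2$. The ordinary broadcast rate is $7$. ∎

We record two observations.

1. On a forest it is optimal to code the protected and unprotected messages separately. By Example 1, security can still cost a factor approaching two. No bipartite graph is worse, since $n-\nu(G)\ge n/2$.
2. On a cycle, joint coding can help, and $\beta^s$ can have any denominator.

## IV. Equivalence with General Index Coding at Degree Three

**Theorem 2 (Embedding).** From any ordinary index coding problem $\Pi$ and any integer $L\ge1$, one can compute a securely feasible pair $(G,E)$ and an integer $c$ with the following properties. The graph $G$ is bipartite, has a perfect matching, has maximum degree at most three, and has girth at least $L$. Moreover, for every finite field $\mathbb F$,
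$$\beta^s(G,E)=c+\beta(\Pi),\qquad \beta^s_{\mathbb F}(G,E)=c+\beta_{\mathbb F}(\Pi),\qquad b^s(G,E)=c+b(\Pi).$$

The ordinary broadcast rate of $G$ is $n/2$, whatever $\Pi$ is. The proof is in Appendix D, and we describe its main construction here.

Suppose that each constraint of a problem is a *gate* $(w\mid I)$ or a *fork* $(w_1,w_2\mid v)$, and that no variable is the input of two forks. A graph is *built on* this problem as follows.

1. Start with $V$ and any set of edges inside $V$.
2. Give some variables $v$, including all fork inputs, a new neighbor $v^*$, called a *pad*.
3. For each constraint and each of its outputs $w$, add a path $w - f - e$ with new vertices $f$ and $e$.
4. For a gate, join $e$ to every input. For a fork, join both new vertices $e$ to $v^*$.

The set $E$ consists of the vertices $e$.

Without an eavesdropper, the sum $X_f+X_e$ would serve both $f$ and $e$. Here that sum reveals $X_f$. The only mask available to receiver $f$ is $X_w$, and receiver $e$ must then remove the mask using the inputs. The undirected path thus imposes a directed decoding constraint. The next lemma shows that no code can avoid its cost.

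**Lemma 2.** Let $(G,E)$ be built on $\Pi$.

(a) $n-\beta^s\le|E|+\sigma(\Pi)$, $\;n-\beta^s_{\mathbb F}\le|E|+\sigma_{\mathbb F}(\Pi)$, and $\;n-b^s\le|E|+\sigma_p(\Pi)$.

(b) Let $C$ be a shift-invariant solution on which every variable without a pad is a function of its neighbors in $V$. Then $G$ has a secure solution of size $|C|\,2^{t|E|}$. If $C$ is a subspace, then $G$ has a secure subspace of dimension $\dim C+t|E|$.

(c) Suppose that every variable has a pad. Then every polymatroid solution with all $h(v)=1$ extends to an admissible polymatroid with $h([n])=h(V)+|E|$.

The proof is in Appendix C.

## V. Limits of the Outer and Inner Bounds

Let $\beta^s_{cc}$ be the broadcast rate given by secure enhanced composite coding with a key [6, Theorem 3], in the limit of vanishing key rate.

**Proposition 1.** $\beta^s_{cc}\ge\beta^s_{\mathbb F_2}$.

**Corollary 1.** Fix $L$, and consider securely feasible pairs $(G,E)$ in which $G$ is bipartite, with maximum degree at most three and girth at least $L$.

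(a) Some such pair satisfies $b^s<\beta^s<\beta^s_{\mathbb F}$ for every finite field $\mathbb F$. In particular, $b^s<\beta^s<\beta^s_{cc}$.

(b) No algorithm decides, given such a pair and an integer $\kappa$, whether $\beta^s\le\kappa$.

If the degree and girth are unrestricted, the threshold can be the ordinary broadcast rate itself.

**Theorem 3 (Cost of Security).** No algorithm decides, given a securely feasible pair $(G,E)$ with $G$ bipartite, whether $\beta^s=n-\nu(G)$. Moreover, some such pair satisfies
$$n-\nu(G)=b^s<\beta^s .$$

The proofs are in Appendices E and F. We close with three observations.

1. The outer bound of [6] gives the symmetric capacity of all securely feasible bipartite problems of maximum degree at most $\Delta$ if and only if $\Delta\le2$.
2. Adding finitely many linear information inequalities with rational coefficients cannot make it exact at degree three. The resulting linear program would decide the question in Corollary 1(b).
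3. Our instances are large. They do not locate the smallest number of messages at which either bound fails.

## Appendix A: Proof of Lemma 1

(a) The largest fiber of an $r$-bit zero-error code is a solution of size at least $2^{t|V|-r}$. Conversely, translates of a solution $C$ are solutions. A random choice shows that $O(t\,2^{t|V|}/|C|)$ translates cover the message space, and the server sends the index of the first one containing $X$. Taking powers of $C$ makes the $O(\log t)$ overhead negligible. In the linear case, the kernel of a code is a solution, and a subspace solution gives the code that sends the coset of $X$.

(b) Every translate of a secure solution is secure, so the code in (a) satisfies $Y(x+u\mathbf 1_S)=Y(x)$. Let $U$ be uniform and independent of $X$. For $k\in S$, the triple $(Y,X_E,X_k)$ then has the same law as $(Y,X_E,X_k+U)$. Hence $X_k$ is independent of $(Y,X_E)$.

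(c) The first two conditions in (1) follow from the message lengths and Fano's inequality. The remaining claims follow from
$$H(X_k\mid X_E,Y,M)\ge t_k-I(X_k;Y\mid X_E)-H(M),\qquad H(X\mid Y,M)\ge\sum_i t_i-r .$$
Over $\mathbb F$, entropies are taken to base $|\mathbb F|$. ∎

We also note two rules for admissible $h$. Let $k\in S$ and $K\subseteq E$, so that $h(k\mid K)=1$.

**Reversal.** *If $y$ is a vertex and $K\cup\{y\}$ determines $k$, then $K\cup\{k\}$ determines $y$.* Indeed, $h(y\mid K,k)=h(y\mid K)-h(k\mid K)\le0$.

**Deletion.** *If $K\cup\{k\}$ determines $e\in E$, then $K$ determines $e$.* Indeed, $h(e\mid K)-h(e\mid K,k)=h(k\mid K)-h(k\mid K,e)=0$.

## Appendix B: Proof of Theorem 1

The restriction of an admissible $h$ to a component is admissible, and $h$ is subadditive. Secure solutions of the components can be combined after passing to a common length. So we may assume that $G$ is connected. Put $\nu_0=\nu(G[S])+\nu(G[E])$, and put $\gamma=0$ for a tree.

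**Converse.** Let $h$ be admissible and write $h_E(J)=h(J\mid E)$. We show that $h([n])\le\nu_0+\gamma$.

For a component $B$ of $G[E]$, let $N_B$ be its set of neighbors in $S$, and let $d_B=|N_B|-h_E(N_B)$. A vertex cover of $B$ determines $B$ given $N_B$. Likewise, a vertex cover of a component $T$ of $G[S]$ determines $T$ given $E$. By König's theorem,
$$h_E(T)\le\nu(T),\qquad h(B)=h(B\mid N_B)+h(N_B)-h(N_B\mid B)\le\nu(B)+d_B. \tag{2}$$
If $N_B=\{k_1,\dots,k_q\}$ and $k_i\in T_i\subseteq S$, then
$$h_E\Big(\bigcup_iT_i\Big)\le h_E(N_B)+\sum_ih_E(T_i\mid k_i)=\sum_ih_E(T_i)-d_B. \tag{3}$$

Suppose that $G$ is a tree. Take the components of $G[S]$ as initial classes. Process the components $B$ in turn, each time merging the classes that meet $N_B$. The vertices of $N_B$ lie in distinct classes, since $G$ has no cycle. Thus (2) and (3) give
$$h_E(S)\le\nu(G[S])-\sum_Bd_B,\qquad h(E)\le\nu(G[E])+\sum_Bd_B .$$
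Adding these gives $h([n])\le\nu_0$.

Now let $G$ be a cycle. If it lies inside $S$ or inside $E$, then (2) suffices. Otherwise there are three cases.

*Case 1: some $B$ has at least two vertices.* Each vertex of $B$ has at most one neighbor in $S$. By deletion, its neighbors in $B$ determine it, so $h(B)\le\nu(B)$. Omit $B$ from the merging process. Since $G-B$ is a path, the tree argument gives $h([n])\le\nu_0$.

*Case 2: some $T=v_1\cdots v_q$ has $q\ge4$.* This path has a minimum vertex cover $Q$ containing $v_2$ and $v_{q-1}$. Replace the initial class $T$ by
$$T'=\{v_1,v_2\},\qquad T''=(Q\setminus\{v_2\})\cup\{v_q\}.$$
Given $E$, the vertex $v_2$ determines $v_1$, and $v_{q-1}$ determines $v_q$. Hence $h_E(T')+h_E(T'')\le\nu(T)$. The two classes together determine $T$ given $E$. The ends of $T$ now lie in different classes, so the tree argument again applies.

*Case 3: the cycle is alternating.* Write it as $T_1,e_1,\dots,T_q,e_q$, so that $\nu_0=q$. Let $c_a$ be the middle vertex of $T_a$, or either vertex if $T_a$ is a 2-path. Let $W=\{c_1,\dots,c_q\}$. Then $W\cup E$ determines all vertices.

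The two neighbors of $e_a$ determine $e_a$. By reversal they also determine $c_a$ and $c_{a+1}$. Since $h(c_a)=1$, we get $h(e_a,c_{a+1}\mid c_a)\le1$. Fix $b$ and apply this around the cycle, from $c_{b+1}$ to $c_b$. This gives
$$h([n])\le q+x_b,\qquad\text{where } x_b=h(e_b\mid W,E\setminus e_b)\le1 .$$
If there is no 2-path, we are done.

Otherwise $q\ge2$, since $G$ is not a triangle. Each 2-path therefore has two distinct neighbors in $E$. By reversal, its two vertices determine each other given either of these neighbors. So $x_b$ is unchanged if $W$ is enlarged to the set $W'$ that also contains all vertices of 2-paths.

Take a stretch of $\ell$ 3-paths between consecutive 2-paths, and let $K$ be its $\ell+1$ vertices in $E$. These 3-paths and $W'$ determine $K$. Each 3-path has $h(T_a\mid c_a)\le1$, because its ends determine its middle. By the chain rule,
$$\sum_{e_b\in K}x_b\le h(K\mid W')\le\ell .$$
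Hence some $x_b$ is at most $\ell/(\ell+1)$, as required.

**Achievability.** By Lemma 1(b), it suffices to give a secure subspace of dimension $(\nu_0+\gamma)t$.

If $\gamma=0$, take maximum matchings of $G[S]$ and $G[E]$. Give the ends of each matched edge a common free value. Unmatched vertices of $E$ get zero. Each unmatched vertex of $S$ copies a neighbor in $S$, which is necessarily matched.

If $\gamma=1$, choose $u$ and the values $z_e$, $e\in E$, freely. Give the 3-path preceding $e$ the values $(u,u,u+z_e)$. Then $z_e$ is the difference of the values at the neighbors of $e$, and the dimension is $(q+1)t$.

Finally, let $\gamma=\ell/(\ell+1)$ with $\ell\ge1$, and take $t=\ell+1$. Choose freely $u\in\mathbb F^\ell$, a symbol $w_T$ for each path $T$, and $z_e\in\mathbb F^\ell$ for each $e\in E$. Give $e$ the value $(z_e,0)$. Give the value $(u,w_T)$ to both vertices of a 2-path $T$, and to the middle of a 3-path $T$.

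Relabel each stretch between consecutive 2-paths as $e_0,T_1,e_1,\dots,T_m,e_m$, where $m\ge\ell$. Let $P_j$ project onto the first $\min(j,\ell)$ coordinates. Let $z[j]$ denote coordinate $j$, taken to be zero for $j>\ell$. Give the left and right ends of $T_j$ the values
$$\big(u-(I-P_{j-1})z_{e_{j-1}},\ w_{T_j}\big)\qquad\text{and}\qquad\big(u+P_jz_{e_j},\ w_{T_j}+z_{e_j}[j]\big).$$
Each end is a function of its neighbors. Each $z_{e_j}$ is the difference of the first parts of the values at its neighbors, using $P_0=0$ and $P_m=I$.

The middle of $T_j$ reads $w_{T_j}$ and the coordinates of $u$ below $j$ from the left end. From the right end it reads the coordinates above $j$, then $z_{e_j}[j]$, and hence $u[j]$.

Changing $u$, and changing all $w_T$ by one amount, adds an arbitrary common word on $S$. So the subspace is secure. Its dimension is $\ell+q+q\ell=(q+\gamma)t$. ∎

## Appendix C: Proof of Lemma 2

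We use principal extensions [18]. For a polymatroid $h$, a set $P$ and $d\ge0$, the rule
$$h(J\cup\{x\})=\min\{h(J)+d,\ h(J\cup P)\}$$
defines a polymatroid with one new element $x$. We call $x$ a *generic part of $P$ of size $d$*.

When $h(z\mid y)=h(z)=d\ge h(y)$, write $y\boxplus z$ for a generic part of $\{y,z\}$ of size $d$. The rule shows that it behaves like a masked sum:

- $\{y,z\}$ determines $y\boxplus z$, and $\{y\boxplus z,z\}$ determines $y$.
- $h(y\boxplus z\mid J)=d$ for every set $J$ of earlier elements with $h(z\mid J)=d$.

A polymatroid is *almost entropic* if it is a limit of entropy functions. Such polymatroids form a closed convex cone (see [11]).

**Proof of (a).** Let $h$ be admissible. For a constraint $(O\mid I)$, let $K$ be its $|O|$ vertices in $E$. We claim that
$$h(O\cup K\mid I)\le|O|. \tag{4}$$
For a gate, $I\cup\{f\}$ determines $e$, and by reversal $\{f,e\}$ determines $w$. So the left side is at most $h(f)\le1$.

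For a fork, $\{v^*,f_1,f_2\}$ determines $e_1$ and $e_2$. By reversal at $f_1$, $f_2$ and $v^*$, it also determines $w_1$, $w_2$ and $v$. Thus $h(O\cup K\cup\{v\})\le3$, and (4) follows from $h(v)=1$.

The set $V\cup E$ determines all vertices. By (4), $h(K\mid V)\le|O|-h(O\mid I)$. Summing over the constraints gives
$$h([n])\le|E|+\Phi(h),\qquad \Phi(h)=h(V)-\sum_{(O\mid I)}h(O\mid I). \tag{5}$$
It remains to bound $\Phi$ for three kinds of functions $h$ on $V$, each with all $h(v)\le1$.

*Polymatroids.* For a constraint, add a generic part $x$ of $O$ of size $d=h(O\mid I)$, and replace $h$ by $h(\cdot\mid x)$. This makes $h(O\mid I)$ zero and lowers $h(V)$ by exactly $d$. No conditional rank increases, so $\Phi$ does not decrease. Treating each constraint in turn produces a polymatroid solution. Hence $\Phi(h)\le\sigma_p(\Pi)$.

*Almost entropic functions.* By continuity, assume that $h(J)=H(Z_J)/t$ for random variables with rational probabilities. Let $\mathcal T$ be their joint type class of length $N$. It has $2^{Nth(V)-o(N)}$ elements, and each coordinate takes at most $2^{Nt}$ values.

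For each constraint and each value of $z_I$, at most $2^{Nth(O\mid I)}$ values of $z_O$ occur with it in $\mathcal T$. Number these values. Each element of $\mathcal T$ then receives one number per constraint. The elements with a given list of numbers form a solution, and the largest of these solutions has size at least $2^{Nt\Phi(h)-o(N)}$. Therefore
$$\Phi(h)\le\sigma(\Pi). \tag{6}$$

*Subspaces.* Let $C_0\subseteq(\mathbb F^t)^V$ be a subspace, and let $t\,h(J)$ be the dimension of its projection onto $J$. For each constraint, the space $\{z_O:z\in C_0,\ z_I=0\}$ has dimension $t\,h(O\mid I)$. Choose that many linear forms in $z_O$ that are jointly injective on this space. Setting all the forms to zero cuts out a solution in $C_0$ of dimension at least $t\,\Phi(h)$. Hence $\Phi(h)\le\sigma_{\mathbb F}(\Pi)$.

The polymatroid bound and (5) give the claim for $b^s$. For codes, apply (5) to the limit in Lemma 1(c). This limit is almost entropic, so (6) gives the claim for $\beta^s$. For a linear encoder, $X$ is uniform on a coset of a fixed subspace given $(Y,M)$. The subspace bound applies to each code, after padding to length $\max_it_i$, and passes to the limit.

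**Proof of (b).** Extend each $z\in C$ by setting $z_{v^*}=z_v$, choosing each $z_e$ freely, and setting $z_f=z_w+z_e$. The neighbors of $e$ determine $z_w$, and hence $z_e$. The other decoding conditions are immediate. A shift of $C$, with all $z_e$ held fixed, adds the same word to every coordinate in $S$.

**Proof of (c).** Make each pad a copy of its variable, add the vertices $e$ as independent elements of rank one, and put $f=w\boxplus e$. The properties of $\boxplus$ give (1). ∎

## Appendix D: Proof of Theorem 2

Split the receivers so that each wants a single message. We make two transformations, and then apply Lemma 2.

**Step 1: at most two inputs, and shift-invariance.** Choose $s\ge2$ at least as large as every side information set, and add a variable $u$. Replace each constraint $(w\mid\emptyset)$ by $(w\mid u)$.

To *merge* a list of variables, combine them one at a time through a chain of two-input gates. Replace each constraint $(w\mid v_1,\dots,v_d)$ by the following gates, using new variables for each constraint:

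1. For $i\le d$ and $j\le s$, add the gate $(a_{ij}\mid v_i,u)$.
2. For $j\le s$, merge $a_{1j},\dots,a_{dj}$ into $y_j$, and add the gate $(y'_j\mid y_j,u)$. If $d=1$, take $y_j=a_{1j}$.
3. Merge $y'_1,\dots,y'_s$, with $w$ as the output of the last gate.

Call the result $\Pi_1$. We claim that each of $\sigma,\sigma_{\mathbb F},\sigma_p$ is exactly one larger for $\Pi_1$ than for $\Pi$.

For the upper bound, note that $V\cup\{u\}$ determines all variables, and $\{v_1,\dots,v_d,u\}$ determines $w$. Fix $u$ at its most frequent value, set it to zero, or condition on it, according to the case. This gives a solution of $\Pi$ at a loss of at most one.

For the lower bound, take a solution $C$ of $\Pi$ of length $t$. Choose $z^1,\dots,z^s\in C$ and words $u_1,\dots,u_s$ freely. Each variable of $\Pi_1$ has $s$ slots of length $t$, and its slot $i$ holds $u_i$ plus a *content*. The contents are as follows, and all others are zero.

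| Variable | Contents |
|---|---|
| $u$ | none |
| $v\in V$ | $z^j_v$ in slot $j$, for every $j$ |
| $a_{ij}$ | $z^j_{v_i}$ in slot $i$ |
| $y_j$ | $z^j_{v_i}$ in slot $i$, for every $i\le d$ |
| $y'_j$ | $z^j_w$ in slot $j$ |

A gate in a merge copies each slot from one of its two inputs, so as to collect their contents. This defines the intermediate variables. A gate with input $u$ removes the masks, computes the new contents, and masks them again. In particular, the gate for $y'_j$ applies the decoder of $C$.

This solution has length $st$ and size $|C|^s2^{st}$. It is shift-invariant, because $u$ is free, and it is linear if $C$ is.

Given a polymatroid solution $h$ of $\Pi$, take the direct sum of $s$ copies of $h/s$, with elements $z^j_v$. Add independent elements $u_i$ of rank $1/s$. For each content $z$ and slot $i$, create one element $z\boxplus u_i$, and use it wherever that content occupies that slot. A slot with zero content holds $u_i$. All gates are satisfied, and the total rank is $h(V)+1$. Each variable has rank exactly one, because its $s$ slots use distinct masks.

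**Step 2: degree, parity and girth.** For each variable $v$ of $\Pi_1$, list its $q$ occurrences in gates, starting with its $p$ occurrences as an output. Replace $v$ by variables $v_0,\dots,v_q$ and $v'_1,\dots,v'_q$, with the forks
$$(v_i,v'_i\mid v_{i-1}),\qquad 1\le i\le q.$$
For occurrence $i$, use $v_{i-1}$ if $i\le p$ and $v'_i$ if $i>p$. Between each such $v'_i$ and the gate that reads it, insert a *wire* of $L$ or $L+1$ new variables. Each variable of a wire is the output of a one-input gate reading the preceding variable. Call the result $\Pi_2$.

All three values of $\sigma$ are unchanged. In one direction, give the value of $v$ to every variable derived from it. This preserves shift-invariance and unit ranks.

In the other direction, $v_p$ is determined by each output occurrence of $v$ and determines each input occurrence. So the variables $v_p$ satisfy the constraints of $\Pi_1$. They determine all gate inputs, and hence all gate outputs. Each $v_0$ is a gate output or equals $v_p$, so they determine every variable.

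Build $(G,E)$ on $\Pi_2$, with a pad for every variable and no edges between variables. The edges $vv^*$ and $fe$ form a perfect matching. Every vertex of $S$ has a neighbor in $S$.

Each variable is adjacent to its pad and to at most two other vertices. A pad has degree one or three, each $f$ has degree two, and each $e$ has degree at most three.

Deleting all vertices introduced for the wires leaves a forest, with one tree for each variable of $\Pi_1$. Properly two-color this forest. Each wire adds a path of length $3L+1$ or $3L+4$ between two of its vertices, with pendant pads. These lengths have opposite parities, so one of them respects the coloring. With that choice, $G$ is bipartite. Every cycle traverses a whole wire, so the girth is at least $L$.

Lemmas 1 and 2 now give $n-\beta^s=|E|+1+\sigma(\Pi)$. They give the same identity for $\beta^s_{\mathbb F}$ and $\sigma_{\mathbb F}$, and for $b^s$ and $\sigma_p$. The theorem follows with $c=n-|E|-|V|-1$, where $V$ is the message set of $\Pi$. ∎

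## Appendix E: Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** The scheme of [6] splits the messages among finitely many decoding configurations. In one configuration, let $R_j$ be the rate of the part of message $j$, and let $\tau_J$ be the rate of the composite index of $J\subseteq[n]$. For a family $Q$ of sets not contained in $E$, let $P_Q=\bigcup_{J\in Q}J\setminus E$. With key rate $\zeta$, the security constraints of [6, Theorem 3] imply
$$\sum_{J\in Q}\tau_J\le\sum_{j\in P_Q\setminus k}R_j+\zeta,\qquad k\in S. \tag{7}$$

Discard the key, and replace each random map of the scheme by a uniformly random binary linear map. The decoding analysis consists of union bounds on collisions of distinct inputs. The collision probabilities are unchanged, so the error probability still vanishes.

Fix $k\in S$ and a configuration. Consider the rows of the composite maps with $J\not\subseteq E$. Let $\Lambda$ be the space of coefficient vectors whose row combinations vanish on all columns of $S\setminus k$. Given $X_E$, the composite indices reveal at most $\dim\Lambda$ bits about this part of $X_k$.

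A coefficient vector whose nonzero blocks are indexed by $Q$ lies in $\Lambda$ with probability $2^{-r\sum_{j\in P_Q\setminus k}R_j+O(1)}$. By (7), the expected size of $\Lambda$ is $O(2^{r\zeta})$. By Markov's inequality, $\dim\Lambda\le r\zeta+\log r$ with high probability.

The configurations use independent parts of the messages, so these leakage bounds add. Letting $r\to\infty$ and then $\zeta\to0$ gives binary linear codes with leakage $o(t)$ and the same limiting rates. ∎

**Proof of Corollary 1.** Following [9], associate a problem $\Pi_{\mathcal M}$ to a matroid $\mathcal M$ of rank $\rho$ on $V$. It has a receiver $(v\mid I)$ whenever $v\notin I$ lies in the closure of $I$.

In a polymatroid solution, every basis determines $V$, so $h(V)\le\rho$. If equality holds, then $h(J)=|J|$ for every independent set $J$, and hence $h$ is the rank function of $\mathcal M$. The rank function is itself a solution, so $b(\Pi_{\mathcal M})=|V|-\rho$. Moreover,
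$$\beta(\Pi_{\mathcal M})\le|V|-\rho\iff\mathcal M\text{ is almost entropic}. \tag{8}$$
For the forward direction, take a limit of the normalized entropy functions of uniform elements of near-optimal solutions. This is an almost entropic polymatroid solution with $h(V)=\rho$. For the reverse direction, apply (6) to the rank function.

(a) The Vámos matroid violates the Zhang–Yeung inequality [19], so its problem has $b<\beta$. By [9, Theorem 1.2], some index coding problem has $\beta<\beta_{\mathbb F}$ for every finite field. The three values of $\sigma$ add under disjoint union, by taking products and projections of solutions. Apply Theorem 2 to the disjoint union of these two problems, and use Proposition 1.

(b) Yashfe [11] proved that no algorithm decides whether a finite matroid is almost entropic. By (8) and Theorem 2, this is the question whether $\beta^s\le c+|V|-\rho$ for a pair $(G,E)$ computable from $\mathcal M$. ∎

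## Appendix F: Proof of Theorem 3

Let $\Pi$ have $m$ messages and receivers $(w\mid I)$, and let $\kappa\ge0$ be an integer. Define a problem $\Pi'$ with *left* variables $u$ and $x_v$ for $v\in V$, and *right* variables $u'$, $x'_v$ for $v\in V$, and $y_1,\dots,y_\kappa$. Its gates are
$$(u'\mid u),\qquad(x'_v\mid x_v),\qquad(y_j\mid\text{all left variables}),$$
together with $(x_w\mid u',y_1,\dots,y_\kappa,x'_I)$ for each receiver $(w\mid I)$.

Build $(G,E)$ on $\Pi'$ without pads, joining each right variable to the inputs of its gate. This pair is securely feasible. Every gate has its output and its inputs on opposite sides, so $G$ is bipartite. The left side of $G$ has $m+1+|E|$ vertices, and the edges $uu'$, $x_vx'_v$ and $fe$ match all of them. Hence $\nu(G)=m+1+|E|$. We claim that
$$\beta^s(G,E)=n-\nu(G)\iff\beta(\Pi)\le\kappa. \tag{9}$$

If the left side holds, Lemma 2(a) gives $\sigma(\Pi')\ge m+1$. In a solution of $\Pi'$, fix $(u,y_1,\dots,y_\kappa)$ at its most frequent value. The variables $x_v$ then determine all the others and form a solution of $\Pi$. So $\sigma(\Pi)\ge m-\kappa$, that is, $\beta(\Pi)\le\kappa$.

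Conversely, suppose that $\beta(\Pi)\le\kappa$, and let $\epsilon>0$. Take a zero-error code $(\phi_1,\phi_2)$ for $\Pi$, where $\phi_1$ has $\kappa t$ bits and $\phi_2$ has at most $\epsilon t$ bits. Let $z$ range over the largest fiber of $\phi_2$, and let $u$ be free. Put
$$u'=u,\qquad x_v=x'_v=z_v+u,\qquad y_j=(\text{block }j\text{ of }\phi_1(z))+u .$$
This is a shift-invariant solution of size at least $2^{(m+1-\epsilon)t}$. Each variable is a function of its neighbors among the variables. Lemmas 2(b) and 1(b) give $\beta^s\le n-\nu(G)+\epsilon$, which proves (9).

Undecidability follows from (8), (9) and [11], with $\Pi=\Pi_{\mathcal M}$ and $\kappa=m-\rho$.

Finally, $n-\nu(G)\le b^s\le\beta^s$ always holds, and $b^s$ is the value of a rational linear program. If $b^s=n-\nu(G)$ always implied $\beta^s=n-\nu(G)$, that program would decide the left side of (9). Hence some pair has $n-\nu(G)=b^s<\beta^s$. ∎
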